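# Sharp Constants for the Overhead of Collaborative PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative PAC learning, $k$ players with different distributions learn a common target function. The overhead is the factor by which their total sample size exceeds that of a single learner. Chen, Zhang and Zhou [7] achieved overhead $O(\ln k)$, using the single-distribution learner as a black box. We determine how far this can be lowered when the complexity of the class is large compared with $k$. If each player may have its own classifier, the optimal overhead is exactly the harmonic number $H_k$. If the players must share a classifier, it lies between $H_k$ and $1+\ln k$, an interval shorter than $0.423$. For black-box algorithms the upper end is the right one: the optimal overhead is $\ln k+1-o(1)$.

## 1 Introduction

We consider the collaborative learning model of Blum et al. [4]. Let $\mathcal X$ be a countable instance space and $\mathcal F$ a class of functions $\mathcal X\to\{0,1\}$. There are $k$ players with unknown distributions $D_1,\dots,D_k$, all labeled by one target $f\in\mathcal F$. Write $\mathrm{err}_i(g)=\Pr_{z\sim D_i}[g(z)\ne f(z)]$.

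An algorithm adaptively draws labeled samples from the players, and its sample complexity is the largest total number it may draw. A *personalized* $(\epsilon,\delta)$-algorithm returns $g_1,\dots,g_k$ such that, with probability at least $1-\delta$, $\mathrm{err}_i(g_i)\le\epsilon$ for all $i$. A *centralized* algorithm must also have $g_1=\dots=g_k$. Outputs may be improper. When $k=1$ we speak of an $(\epsilon,\delta)$-*learner*.

Suppose that ten hospitals want to train a classifier, and that one hospital alone would need $n$ records. An $O(\ln k)$ overhead does not tell them whether collaboration will cost less than $10n$ records. For example, the basic algorithm of [7] calls the learner $10\ln k$ times at accuracy $\epsilon/120$. We ask for the actual value of the overhead. For ten hospitals and a sufficiently complex class, the worst-case cost turns out to be between $2.9n$ and $3.4n$.

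We define the overhead in the manner of a competitive ratio, allowing an additive term that does not depend on the class.

**Definition.** A number $\rho$ is *achievable* for $k$ players if, for all $\eta,\delta\in(0,1)$, there are $\delta'>0$ and $C$ with the following property. For every $\mathcal F$ and $\epsilon$, if $\mathcal F$ has a $((1-\eta)\epsilon,\delta')$-learner $\mathcal L$ using $n$ samples, then it has a $k$-player $(\epsilon,\delta)$-algorithm using at most
$$(\rho+\eta)n+C/\epsilon$$
samples. Let $\rho_k^{\rm per}$ and $\rho_k^{\rm cen}$ be the infima of the achievable values for personalized and centralized algorithms.

Define $\rho_k^{\rm bb}$ in the same way, but require one centralized *black-box* algorithm to work for all $\mathcal F$ and $\mathcal L$. Such an algorithm is given $\mathcal X$ and the numerical parameters, but not $\mathcal F$. It may call $\mathcal L$ on arbitrary labeled sequences and read the returned classifiers in full. The total length of these calls is bounded by an arbitrary function of the numerical parameters, and the final classifier makes no further calls.

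**Our Results.** Let $H_k=1+\frac12+\dots+\frac1k$.

**Theorem 1.**

1. For every $k$, $\rho_k^{\rm per}=H_k$.
2. For every $k$, $H_k\le\rho_k^{\rm cen}\le\rho_k^{\rm bb}\le1+\ln k$. Moreover, $\rho_2^{\rm cen}=3/2$.
3. As $k\to\infty$, $\rho_k^{\rm bb}\ge 1+\ln k-O\big(\ln\ln k/(\ln k)^{1/3}\big)$.

Thus the overhead in [7] can be improved to $1+\ln k$. No algorithm saves more than a further $1-\gamma<0.423$, where $\gamma$ is Euler's constant, and no black-box algorithm saves more than $o(1)$. The centralized and personalized overheads agree up to constant factors by [7]. Theorem 1 shows that for black-box algorithms they differ by an amount tending to $1-\gamma$.

In terms of the VC dimension $d$, fix $k$ and $\delta$ and let $d\to\infty$. Then $(H_k+o(1))d/\epsilon$ samples suffice for personalized learning, and $(1+\ln k+o(1))d/\epsilon$ suffice for centralized learning (Corollary 6). For sufficiently small $\epsilon$, both require $(1-\delta-o(1))H_kd/\epsilon$ samples in the worst case (Theorem 7).

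**Related Work.** Blum et al. [4] obtained overheads $O(\ln k)$ for personalized and $O(\ln^2k)$ for centralized learning. The latter was improved to $O(\ln k)$ in [7] and, independently, by Nguyen and Zakynthinou [13]. For one distribution and expected error, the optimal leading constant is known from [9, 12].

The $\Omega(\ln k)$ lower bound of [4] concerns $d=k$. Theorem 6 of [7] states an $\Omega(d\ln k/\epsilon)$ bound for all $d$. However, its instance for $d>k$ gives each player a private block of $d/k$ points. These blocks can be learned separately with $O((d+k\ln(k/\delta))/\epsilon)$ samples, so the instance does not yield the stated bound when $d\gg k$. We therefore need a different construction. Awasthi et al. [2] ask for a $d\ln k$ term in the agnostic setting, which we do not treat. Haghtalab et al. [8] hide the difficulty of the players to prove lower bounds for algorithms with few rounds. Our bounds allow full adaptivity.

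Several ingredients come from earlier work. Sample reuse across mixtures appears in Zhang et al. [15], and our rounding step follows Larsen et al. [11]. Our update rule is an entropic projection of the kind used for online covering [5, 6]. Random nested sets are a classical source of harmonic lower bounds for online algorithms [3], and we hide them using Shamir's secret sharing [14]. Karbasi and Larsen [10] use nested random subsets of the domain in an oracle lower bound for boosting.

## 2 The Basic Algorithm

In this section and the next, fix $\eta\in(0,1/10]$ and $\delta\in(0,1)$. Let $\mathcal L$ be an $(\alpha,\delta')$-learner using $n$ samples, and put
$$\delta'=\frac\delta4\Big(\frac\eta4\Big)^k,\qquad \beta=(1+6\eta)\alpha,\qquad \Gamma=\frac{k^2\ln^2(1/(\eta\delta))}{\eta^2\alpha}.$$
Let $\Delta$ be the probability simplex on $[k]$. Vector inequalities and maxima are coordinatewise, and $|x|=\sum_ix_i$.

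By reusing samples, we can train on many mixtures and pay only for the largest weight each player receives. Proofs omitted from Sections 2 and 3 are in Appendix B.

**Lemma 2.** There is a partition of $\Delta$ into at most $(4/\eta)^k$ cells, and a procedure $\mathrm{Query}(p)$ returning a classifier $h$ and a vector $\ell\in\mathbb R_+^k$ that depend only on the cell of $p$. With probability at least $1-3\delta/4$, both of the following hold.

1. For every $p$, we have $p\cdot\ell\le1$ and $\mathrm{err}_i(h)\le\beta\ell_i$ for all $i$.
2. For every $x$, all queries with $p\le x$ together draw at most $(1+\eta)(|x|+\eta)n+O(\Gamma)$ samples.

We analyze our algorithms on this event. Outside it, we abort any run that is about to exceed its stated sample bound or number of rounds.

> **Algorithm 1.** Start with $A=[k]$. While $A\neq\emptyset$:
> 1. Let $(h,\ell)\leftarrow\mathrm{Query}(\text{uniform distribution on }A)$.
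> 2. Choose $i\in A$ with the smallest $\ell_i$, set $g_i\leftarrow h$, and remove $i$ from $A$.

**Theorem 3.** Algorithm 1 is a personalized $(\beta,\delta)$-algorithm using at most $(1+\eta)(H_k+\eta)n+O(\Gamma)$ samples.

*Proof.* Since $p\cdot\ell\le1$, the chosen player has $\ell_i\le1$, and so has error at most $\beta$. A player removed when $|A|=j$ never had weight above $1/j$. Hence all queries are dominated by a vector $x$ with $|x|=H_k$. ∎

## 3 A Shared Classifier via Multiplicative Budgets

To obtain one classifier, we maintain a budget vector $x$ and a convex set $K$ of mixtures that have not yet been served. Let $\phi(u,v)=u\ln(u/v)-u+v$ for $u>v$, and $\phi(u,v)=0$ otherwise.

> **Algorithm 2.** Start with $x=(1/k,\dots,1/k)$ and $K=\Delta$. While $K\ne\emptyset$:
> 1. Choose $p\in K$ minimizing $\sum_i\phi(p_i,x_i)$, and set $x\leftarrow\max(x,p)$.
> 2. Let $(h,\ell)\leftarrow\mathrm{Query}(p)$.
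> 3. Set $K\leftarrow\{p'\in K:p'\cdot\ell\ge1+\eta\}$.
>
> Let $(h_t,\ell^t)$ be the answers. Choose convex weights $\omega_t$ minimizing $\max_i\sum_t\omega_t\ell^t_i$, and combine the $h_t$ using Lemma 4.

A majority vote can double the average error. The following rounding loses only a factor $1+\eta$.

**Lemma 4.** Suppose $\sum_t\omega_t\,\mathrm{err}_i(h_t)\le\beta'$ for all $i$. With $O\big(k\ln^2(k/(\eta\delta))/(\eta^2\beta')\big)$ further samples, one can construct $g$ such that $\max_i\mathrm{err}_i(g)\le(1+\eta)\beta'$ with probability at least $1-\delta/4$.

**Theorem 5.** Algorithm 2 is a centralized $((1+10\eta)\alpha,\delta)$-algorithm using at most $(1+\eta)(1+\ln k+\eta)n+O(\Gamma)$ samples. For $k=2$, the term $1+\ln k$ may be replaced by $3/2$.

*Proof.* Each query removes its whole cell from $K$, so the loop ends within $(4/\eta)^k$ rounds. At that point $\max_{p\in\Delta}\min_tp\cdot\ell^t\le1+\eta$. By the minimax theorem, $\sum_t\omega_t\ell_i^t\le1+\eta$ for all $i$. Lemma 4 with $\beta'=(1+\eta)\beta$ gives error at most $(1+\eta)^2\beta\le(1+10\eta)\alpha$, using $O(\Gamma)$ further samples.

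It remains to bound $|x|$. Let $p^*$ be the last query. It belongs to $K$ at the start of every round. Consider a round that chooses $p$ and changes $x$ to $x'$. The gradient of the objective at $p$ has coordinates $\ln(x_i'/x_i)$, so first-order optimality gives
$$\sum_ip_i^*\ln\frac{x'_i}{x_i}\ \ge\ \sum_ip_i\ln\frac{x'_i}{x_i}\ =\ \sum_ix'_i\ln\frac{x'_i}{x_i}\ \ge\ |x'|-|x|.$$
The equality holds because $x_i'=p_i$ whenever $x_i'\ne x_i$. Summing over rounds and using $x_i\le1$, the final budget satisfies
$$|x|-1\le\sum_ip_i^*\ln(kx_i)\le\ln k.$$

When $k=2$, the first query is $(1/2,1/2)$. Afterwards $K$ is an interval that omits this point. Only one coordinate of $x$ can then grow, so $|x|\le3/2$. ∎

Theorems 3 and 5 give all the upper bounds in Theorem 1. They also have the following consequence.

**Corollary 6.** Fix $k$ and $\delta$. Every class of VC dimension at most $d$ has a personalized $(\epsilon,\delta)$-algorithm using $(H_k+o(1))d/\epsilon$ samples and a centralized one using $(1+\ln k+o(1))d/\epsilon$ samples. Here $o(1)\to0$ as $d\to\infty$, uniformly in $\epsilon$ and the class.

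## 4 Lower Bound

We now show that no algorithm improves on $H_k$.

**Theorem 7.** Fix $k$ and $\delta,\delta'\in(0,1)$. For every large $d$ there are a finite class $\mathcal F_d$ of VC dimension at most $d$ and an $\epsilon_0>0$ such that, as $d\to\infty$:

1. for every $\alpha\in(0,1)$, the class has an $(\alpha,\delta')$-learner using $(1+o(1))d/\alpha$ samples;
2. for every $\epsilon\le\epsilon_0$, every personalized $(\epsilon,\delta)$-algorithm needs $(1-\delta-o(1))H_kd/\epsilon$ samples.

If $\rho$ is achievable, letting $d\to\infty$ gives $(\rho+\eta)/(1-\eta)\ge(1-\delta)H_k$ for all $\eta$ and $\delta$. Hence $\rho\ge H_k$. This completes parts 1 and 2 of Theorem 1.

### 4.1 Two lemmas

Both of our lower bounds force the algorithm to collect $d$ useful samples from a set of players before it can learn which set comes next.

A *script* is a random sequence $A_1,\dots,A_T\subseteq[k]$ of fixed length, with empty sets only at the end. It comes with fixed *prices* $s_i\in(0,1]$ and *credits* $\lambda_t\ge0$. Each $\lambda_t$ is a function of $A_{\le t}=(A_1,\dots,A_t)$ and is zero if $A_t=\emptyset$. We require
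$$\Pr\big[i\notin A_{t+1}\cup\dots\cup A_T\mid A_{\le t}\big]\ \ge\ \lambda_t/s_i\qquad\text{for all }i\in A_t.\tag{1}$$
Let $\Lambda=\sum_t\lambda_t$, and let $\Lambda_{\max}$ be its largest possible value.

Consider a run that makes at most $N$ draws, where each draw from player $i$ is independently a *hit* with probability $\mu/s_i$. *Stage $t$ ends* as soon as each of the sets $A_1,\dots,A_t$ has supplied at least $d$ hits, counted from the start of the run. Let $n^t_i$ be the number of draws from player $i$ when stage $t$ ends, or when the run halts if that is earlier.

The run is *blind* if, for every $t$, the vector $n^t$ is conditionally independent of the script given $A_{\le t}$. It *finishes* if every stage with $A_t\neq\emptyset$ ends.

**Lemma 8.** Fix the distribution of the script. If a blind run finishes with probability at least $1-\zeta$, then $\mu N\ge(\mathbb E\Lambda-\zeta\Lambda_{\max}-o(1))d$ as $d\to\infty$.

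*Proof.* We charge each player at its last appearance in the script:
$$N\ge\sum_t\sum_{i\in A_t}n^t_i\,\mathbf 1[i\notin A_{t+1}\cup\dots\cup A_T].$$
Blindness and (1) give
$$N\ge\mathbb E\sum_t\lambda_t\sum_{i\in A_t}n_i^t/s_i.\tag{2}$$

We may assume $\mu N\le\Lambda_{\max}d$. By Kolmogorov's inequality, with probability $1-o(1)$ the following holds for all $i$ and all $u\le N$: the first $u$ draws from player $i$ contain at most $\mu u/s_i+d^{2/3}$ hits. If this holds and the run finishes, then
$$\mu\sum_{i\in A_t}n_i^t/s_i\ge d-kd^{2/3}$$
for every nonempty $A_t$. Substituting in (2) proves the lemma. ∎

**Lemma 9.** Fix $B\subseteq\mathcal X$ and draw $n=\lceil(d+d^{2/3})/\alpha\rceil$ points from any distribution. The probability that fewer than $d$ distinct points of $B$ appear, while the unseen part of $B$ has mass above $\alpha$, is at most $\exp(-d^{1/3}/6)$.

*Proof.* While the unseen mass exceeds $\alpha$, each draw is a new point of $B$ with conditional probability at least $\alpha$. The probability in question is therefore at most $\Pr[\mathrm{Bin}(n,\alpha)<d]$. Apply Proposition 12(1). ∎

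### 4.2 Proof of Theorem 7

**The class.** Let $M=d^2$ and let $q>kM$ be prime. Give the players disjoint sets $J_1,\dots,J_k\subseteq\mathbb F_q\setminus\{0\}$ of size $M$, with union $J$. Define
$$r_k=1,\qquad r_t=1+M\sum_{\tau>t}r_\tau,\qquad Y=\prod_{t=1}^k\mathbb F_q^{r_t},\qquad\mathcal X=(J\times Y)\cup\{\perp\}.$$
Player $i$ *owns* the indices in $J_i$ and the points in $J_i\times Y$. A target is the indicator of the graph of a map $c=(c_1,\dots,c_k):J\to Y$, built as follows.

1. Choose a permutation $\pi$ of $[k]$, and let $A_t=\{\pi(t),\dots,\pi(k)\}$.
2. For each $t$, choose arbitrary values $c_\tau(j)$ for $j\in J_{\pi(t)}$ and $\tau>t$. Call them the *filler* of player $\pi(t)$. They consist of $r_t-1$ field elements.
3. For each $t$, choose a polynomial map $P_t:\mathbb F_q\to\mathbb F_q^{r_t}$ of degree less than $d$ with
$$P_t(0)=\big(\pi(t),\ \text{filler of }\pi(t)\big).$$
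Set $c_t(j)=P_t(j)$ for every index owned by a player in $A_t$.

Let $\mathcal F_d$ consist of all such targets. It has the following decoding property.

$(*)$ *Suppose two targets share $d$ positive points owned by the set $A_t$ of the first target. Then they agree on all points owned by $\pi(1),\dots,\pi(t)$.*

Indeed, the shared points have distinct indices and are owned by $A_\tau$ for every $\tau\le t$. Both targets have $A_1=[k]$. If they have the same $A_\tau$ for some $\tau\le t$, interpolation shows that they have the same $P_\tau$. They then have the same $\pi(\tau)$, the same filler for that player, and the same $A_{\tau+1}$. Induction proves $(*)$.

**The VC dimension.** Suppose a target labels $d+1$ points positive. Among them choose a point whose owner comes earliest in $\pi$. By $(*)$, any target that is positive on the other $d$ points is also positive on this one. Hence no $d+1$ points are shattered.

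**One distribution.** Let the learner predict 1 exactly where all consistent targets do. It has no false positives. Let $t$ be least such that the sample has fewer than $d$ distinct positive points owned by $A_t$, with $A_{k+1}=\emptyset$. By $(*)$, the learner errs only on unseen positive points owned by $A_t$. Lemma 9 and a union bound over $t\le k$ prove part 1.

**The hard distributions.** Make all choices in steps 1–3 uniformly at random, and put $\mu=\epsilon/(1-3/\sqrt d)$. A draw from $D_i$ is:

- with probability $\mu$, a hit $(j,c(j))$ with $j$ uniform in $J_i$;
- with probability $\mu|Y|/q$, a uniform *background* point of $J_i\times Y$;
- otherwise, the point $\perp$.

Choose $\epsilon_0$ so that the first two probabilities sum to at most 1. The sets $A_t$ form a script with $s_i=1$ and $\lambda_t=1/|A_t|$, so $\Lambda=H_k$. We will apply Lemma 8 with $d-2$ in place of $d$.

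Take a personalized $(\epsilon,\delta)$-algorithm using $N$ samples. We may assume $\mu N\le H_kd$. In the *ideal run*, every background draw is given label 0. Each draw is a positive background point with probability $\mu/q$, so the real and ideal runs differ with probability at most $\mu N/q=o(1)$. In the ideal run, only hits depend on the target.

**The ideal run is blind.** Given $\pi$ and all the filler, the polynomials are independent. The values of each at any $d-1$ distinct nonzero arguments are independent and uniform. Moreover, given $\pi$, the filler of the players in $A_t$ is uniform and independent of $P_1,\dots,P_{t-1}$. It follows that, given $\pi$ and $P_1,\dots,P_{t-1}$, the vectors
$$(c_t(j),\dots,c_k(j)),\qquad j\text{ owned by }A_t,$$
are uniform and $(d-1)$-wise independent.

Up to the end of stage $t$, the algorithm sees at most $d-2$ of these vectors. All its other information about the target is determined by $P_1,\dots,P_{t-1}$. The law of these polynomials depends on $\pi$ only through $\pi(1),\dots,\pi(t-1)$. Hence the law of the transcript up to that time depends on the script only through $A_{\le t}$.

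**An unfinished run fails.** Suppose the ideal run does not finish. Since the $A_t$ are nested, player $i=\pi(k)$ has supplied at most $d-3$ hits. Condition on $\pi$, the filler, $P_1,\dots,P_{k-1}$, the algorithm's coins and the transcript. Then $g_i$ is fixed, and the values $c_k(j)$ at indices $j\in J_i$ without a hit are uniform and pairwise independent.

Let $\varphi_j$ be the fraction of $y\in\mathbb F_q$ with $g_i(j,c_1(j),\dots,c_{k-1}(j),y)=1$. Each point of $J_i\times Y$ has background mass $\mu/(qM)$. Counting false negatives and false positives gives
$$\mathrm{err}_i(g_i)\ge\frac\mu M\sum_{j\in J_i}\Big(\mathbf 1[g_i(j,c(j))=0]+\varphi_j-\frac1q\Big).$$
At indices without a hit, the variables $\mathbf 1[g_i(j,c(j))=0]+\varphi_j$ are pairwise independent, with mean 1 and variance at most $1/4$. By Chebyshev's inequality, their sum is at least $M-d-d^{3/2}$, except with probability $1/(4d)$. When it is, $\mathrm{err}_i(g_i)>\mu(1-3/\sqrt d)=\epsilon$.

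The ideal run must therefore finish with probability at least $1-\delta-o(1)$. Lemma 8 gives $\mu N\ge(1-\delta-o(1))H_kd$, proving part 2. ∎

## 5 Lower Bound for Black-Box Algorithms

This section proves part 3 of Theorem 1.

**Theorem 10.** $\rho^{\rm bb}_k\ge1+\ln k-O\big(\ln\ln k/(\ln k)^{1/3}\big)$.

In the nested script of Section 4, the last $m$ players contribute $H_m$. We replace their elimination by a fair gambling game, which contributes almost $1+\ln m$. The eventual winner will be absent from some sets of the script. In those sets it is represented by a cheap player with the opposite label, and a shared classifier will be unable to serve both.

Formally, give each player a fixed label $b_i\in\{0,1\}$. A *conflict pair* for an outcome of the script is a pair $(w,v)$ with $b_w=1$ and $b_v=0$ such that every nonempty $A_t$ contains exactly one of $w$ and $v$.

**Lemma 11.** Let $k$ be large and $m=\lfloor(\ln k)^{1/3}\rfloor$. There is a script in which players with label 1 have price 1, players with label 0 have price $1/m$, a conflict pair exists with probability at least $1-1/k$, $\Lambda_{\max}=O(\ln k)$, and
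$$\mathbb E\Lambda\ge\Big(1+\frac1m\Big)\ln k+1-O\Big(\frac{\ln m}m\Big).$$

*Proof.* Form $m$ *pools* of $r=\lfloor k/m^2\rfloor$ players, all with label 0. The remaining $k'\ge(1-1/m)k$ players have label 1. Put $a=m^4$. The script has three phases.

*Phase 1.* Start with the set $A$ of all players with label 1. While $|A|>m$, output $A$ with credit $1/|A|$ and delete a uniformly random member. The total credit is $H_{k'}-H_m$. Assign one pool to each of the $m$ remaining *finalists*.

*Phase 2.* Give each finalist $a$ chips. Repeatedly let the first two finalists who still have chips bet one chip on a fair coin, until a winner $w$ holds all $ma$ chips. A *record* $(i,u)$, for $a\le u\le ma$, occurs when finalist $i$ first holds $u$ chips. Process the records in chronological order, starting with the $m$ initial ones.

- For a record $(i,u)$ with $u<ma$, output the set consisting of $i$ and the current members of all the *other* finalists' pools, with credit $1/(u+1)$. Then delete each of these pool members independently with probability $m/(u+1)$.
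- For the record $(w,ma)$, output $\{w\}$ with credit 1.

A finalist's number of chips is a bounded martingale with steps in $\{-1,0,1\}$, and it ends at $0$ or $ma$. From $u<ma$, it therefore fails to reach $u+1$ with probability $1/(u+1)$. This verifies (1) for finalists. The deletion rule verifies it for pool members.

*Phase 3.* Let $A$ be what remains of the winner's pool, and let $Z$ be its size. While $A\neq\emptyset$, output $A$ with credit $1/(m|A|)$ and delete a uniformly random member.

Condition (1) is immediate in Phases 1 and 3. The length is bounded, and we pad with empty sets to a fixed length $T$ with $A_T=\emptyset$. Each credit is determined by the sets output so far. If $Z\ge1$, then $w$ and the last member of its pool form a conflict pair.

Let $R$ be the total credit of the losers' records, so that $R\le m(H_{ma}-H_a)\le m\ln m$. Then
$$\Lambda=(H_{k'}-H_m)+(1+H_{ma}-H_a)+R+H_Z/m,$$
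which shows $\Lambda_{\max}=O(\ln k)$.

Given the course of the game, $Z\sim\mathrm{Bin}(r,\theta)$, where $\theta$ is the product of $1-m/(u+1)$ over the losers' records. Since $m/(u+1)\le m^{-3}$,
$$\ln(1/\theta)\le(1+m^{-3})mR\le2m^2\ln m=o(\ln k).$$
Thus $\Pr[Z=0]\le\mathbb E\,e^{-r\theta}\le1/k$ for large $k$. The identity $H_Z=\int_0^1\frac{1-(1-y)^Z}{y}\,dy$ gives
$$\mathbb E[H_Z\mid\text{game}]=\int_0^\theta\frac{1-(1-y)^r}{y}\,dy\ge H_r-\ln(1/\theta).$$
Consequently $\mathbb E[R+H_Z/m]\ge H_r/m-m^{-2}\ln m$. The lemma follows from
$$H_{k'}-H_m\ge\ln\frac km-O\Big(\frac1m\Big),\qquad H_{ma}-H_a\ge\ln m-\frac1a,\qquad H_r\ge\ln\frac k{m^2}.\qquad∎$$

*Proof of Theorem 10.* Suppose $\rho$ is achievable by a black-box algorithm. Fix $\eta,\delta$ and the corresponding $\delta',C$. Fix $\epsilon$ small enough that $\mu=(1+\eta)(1+1/m)\epsilon\le1/m$. For large $d$, let
$$\alpha=(1-\eta)\epsilon,\qquad n=\lceil(d+d^{2/3})/\alpha\rceil.$$
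The algorithm draws at most $N=(\rho+\eta)n+C/\epsilon$ samples, and its calls have total length at most some $Q$. Neither bound depends on $\mathcal X$. For each $d$, we take integers $M$ and $W$ sufficiently large in terms of $d$, $N$ and $Q$.

**The instance.** Draw the script of Lemma 11. Let $\mathcal X$ consist of $\perp$ and $kMW^{T-1}$ other points. Independently of the script, partition these points uniformly into equal parts $X_1^1,\dots,X^k_1$. In each part choose a uniformly random chain
$$X^i_1\supset\dots\supset X^i_T,\qquad|X^i_t|=MW^{T-t}.$$
The *depth* of $z\in X^i_1$ is $\kappa(z)=\max\{t:z\in X^i_t\}$. Define
$$h_t(z)=b_i\oplus\mathbf 1\big[i\in A_{\min(t,\kappa(z))}\big],\qquad h_t(\perp)=0.$$
Set $f=h_T$ and $\mathcal F=\{f\}$. The distribution $D_i$ spreads mass $\mu/s_i$ uniformly on $X^i_T$, and these draws are the hits. Its remaining mass is on $\perp$.

A hit from player $i$ has label $b_i$, and $h_t$ errs on it exactly when $i\in A_t$. Also, $h_t$ is correct on every point of depth at most $t$.

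**The learner.** On any input, $\mathcal L$ finds the least $\tau$ such that $h_\tau$ differs from $f$ on fewer than $d$ distinct input points. It returns $h_\tau$, overwritten at each input point by the first label supplied for that point. By Lemma 9 and a union bound over $\tau\le T$, this is an $(\alpha,\delta')$-learner for $\mathcal F$ using $n$ samples, once $d$ is large.

**The ideal run.** Suppose a call is made when $t$ is the first stage that has not ended. In the ideal run, answer it as if $f$ agreed with $h_t$ on all points not yet drawn. The set $A_t$ has supplied fewer than $d$ hits, so this answer has $\tau\le t$. Up to the end of stage $t$, the ideal run is therefore a function of $A_{\le t}$ and of randomness independent of the script. Hence it is blind.

The real and ideal answers can differ only if the call contains an undrawn point of depth greater than $t$. This is impossible for $t=T$. For $t<T$, condition on the script, the sets $X_\tau^i$ with $\tau\le t$, the algorithm's coins and the ideal transcript so far. The likelihood of this transcript depends on the deeper sets only through the requirement that they contain the observed hits. So $X^i_{t+1}$ is uniform among the subsets of $X^i_t$ that have the right size and contain player $i$'s hits. Each undrawn point lies in it with probability at most $1/W$. The two runs thus differ with probability at most $Q/W=o(1)$.

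**An unfinished run fails.** Suppose the script has a conflict pair $(w,v)$ and the ideal run halts in a stage $t$ with $A_t\ne\emptyset$. For every $\tau\le t$,
$$b_w\oplus\mathbf 1[w\in A_\tau]=b_v\oplus\mathbf 1[v\in A_\tau].$$
Hence $h_1,\dots,h_t$ depend on the chains of $w$ and $v$ only through the unions $X^w_\tau\cup X^v_\tau$.

Condition on the script, these unions for all $\tau\le T$, the other chains, the coins and the transcript. The output $g$ is now fixed. The set $X^w_T$ is a uniformly random half of $X^w_T\cup X^v_T$, subject to at most $N$ known memberships. Apply Chebyshev's inequality to the resulting hypergeometric count, whose variance is $O(M)$. With probability $1-o(1)$, the fractions of $X^w_T$ and $X^v_T$ on which $g=1$ differ by $o(1)$. Since the two sets have opposite labels,
$$\mathrm{err}_w(g)+\frac1m\mathrm{err}_v(g)\ge(1-o(1))\mu>\Big(1+\frac1m\Big)\epsilon.$$
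At least one of the two errors then exceeds $\epsilon$.

The ideal run must therefore finish with probability at least $1-\delta-1/k-o(1)$. Applying Lemma 8 and letting $d\to\infty$ gives
$$(\rho+\eta)\,\frac{1+\eta}{1-\eta}\Big(1+\frac1m\Big)\ge\mathbb E\Lambda-\Big(\delta+\frac1k\Big)\Lambda_{\max}.$$
Now let $\eta,\delta\to0$. Lemma 11 yields $\rho\ge\ln k+1-O(\ln m/m)$, as claimed. ∎

## 6 Conclusion

We have determined the optimal overhead exactly for personalized learning, up to an additive $o(1)$ for black-box centralized learning, and up to an additive $0.423$ for centralized learning in general. These results concern sample size only, and Algorithm 2 may make a number of calls exponential in $k$. Two questions remain open.

1. Is $\rho_k^{\rm cen}=H_k$ for $k\ge3$? Theorem 10 restricts reductions and does not apply to algorithms that know the class. It does show that, for large $k$, a positive answer cannot come from a black-box algorithm.
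2. What is the sharp constant when $\epsilon$ is fixed? The threshold $\epsilon_0$ in Theorem 7 decreases very rapidly with $d$ and $k$.

## A Concentration Bounds

We use the following standard inequalities.

**Proposition 12.** Let $\eta\in(0,1]$ and $b>0$.

1. (Chernoff) Let $S$ be a sum of independent $[0,1]$-valued variables with $\mathbb ES\le\nu$. Each of the events $S>\mathbb ES+\eta\nu$ and $S<\mathbb ES-\eta\nu$ has probability at most $e^{-\eta^2\nu/3}$.
2. (Chernoff, conditional form) Let $S$ be a sum of $n$ indicators, each with conditional probability at most $p$ given the preceding ones. Then $\Pr[S\ge(1+\eta)np+b]\le(1+\eta)^{-b}\le e^{-\eta b/2}$.
3. (Kolmogorov) If $S_1,\dots,S_N$ are the partial sums of independent centered variables, then $\Pr[\max_u|S_u|\ge b]\le\mathrm{Var}(S_N)/b^2$.

## B Omitted Proofs in Sections 2 and 3

*Proof of Lemma 2.* Let $G=\lceil k/\eta\rceil$. The cell of $p$ is specified by the integer vector $(\lceil Gp_i\rceil)_i$, whose sum lies in $[G,G+k]$. There are at most $\binom{G+2k}{k}\le(e(1/\eta+3))^k\le(4/\eta)^k$ cells. The normalization $\hat p\in\Delta$ of this vector satisfies
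$$p_i\le(1+\eta)\hat p_i,\qquad\hat p_i\le p_i+\eta/k.\tag{3}$$

Give each player one stream of independent training samples, whose entries are drawn when first needed. For each cell, independently draw $n$ player indices from $\hat p$. Form a training sequence by reading successive entries of the corresponding streams, starting from the beginning of each stream for every cell. Each such sequence is an i.i.d. sample from $\sum_i\hat p_iD_i$. Let $h$ be the output of $\mathcal L$ on it, and write $e_i=\mathrm{err}_i(h)$.

Separately, draw one test set of size $\lceil3\ln(2k/\delta')/(\eta^2\alpha)\rceil$ from each player. Let $\hat e_i$ be the error of $h$ on player $i$'s test set. The procedure returns $h$ and
$$\ell_i=\frac{\hat e_i+\eta\alpha}{(1-\eta)\beta}.$$

By the guarantee of $\mathcal L$, Proposition 12 and a union bound, each of the following holds for all cells and players, except with probability $\delta/4$.

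- We have $\hat p\cdot e\le\alpha$.
- We have $|\hat e_i-e_i|\le\eta(e_i+\alpha)$.
- The cell reads at most $(1+\eta)n\hat p_i+2\ln(k/\delta')/\eta$ entries of stream $i$.

The second statement gives $e_i\le\beta\ell_i$. The first two statements and (3) give
$$p\cdot\ell\le\frac{(1+\eta)^2+2\eta}{(1-\eta)(1+6\eta)}\le1.$$
By the third statement and (3), queries with $p\le x$ read only the first $(1+\eta)n(x_i+\eta/k)+2\ln(k/\delta')/\eta$ entries of stream $i$. Summing over $i$ and adding the test sets proves the sample bound. ∎

*Proof of Lemma 4.* Let $\xi=\eta^2\beta'/(3\ln(8k/\delta))$, and draw $u=\lceil\xi^{-1}\ln(8k\beta'/(\xi\delta))\rceil$ samples from each player. Independently for each $z\in\mathcal X$, choose $t\sim\omega$ and set $g_0(z)=h_t(z)$. Let $g$ be $g_0$ corrected on the sampled points.

Fix a player $i$. The error of $g_0$ on points of $D_i$-mass at most $\xi$ is a sum of independent $[0,\xi]$-valued variables with mean at most $\beta'$. By Proposition 12(1), it exceeds $(1+\eta)\beta'$ with probability at most $\delta/(8k)$.

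The expected number of heavier points on which $g_0$ errs is at most $\beta'/\xi$. Each is missed by the sample with probability at most $e^{-\xi u}$, independently of $g_0$. So $g$ errs on some heavier point with probability at most $\delta/(8k)$. A union bound over the players finishes the proof. ∎

*Proof of Corollary 6.* By Theorems 3 and 5, it suffices to give, for fixed $\eta$ and $\delta'$, an $(\alpha,\delta')$-learner using $\big((1+O(\eta))d+O_{\eta,\delta'}(1)\big)/\alpha$ samples. We repeat the argument of Aden-Ali et al. [1] with a shorter averaging window.

The one-inclusion graph predictor [9] is symmetric in its training sample and makes at most $d$ leave-one-out mistakes on any realizable sample. Draw $n_0+u$ points, where $u=\lceil\eta n_0\rceil$. For $n_0\le t<n_0+u$, let $h_t$ be this predictor trained on the first $t$ points. Let $e_t$ be its error, and let $I_t$ indicate a mistake on point $t+1$. Put $b=\ln(4/\delta')$.

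Condition on the unordered first $t+1$ points and on all later points. This fixes $I_{t+1},I_{t+2},\dots$, and leaves $I_t=1$ with probability at most $d/n_0$. Proposition 12(2), applied in reverse order, gives
$$\sum_tI_t\le(1+\eta)ud/n_0+2b/\eta$$
except with probability $\delta'/4$.

Conditioning in forward order gives $\mathbb E\big[(1-\eta)^{\sum_tI_t}e^{\eta\sum_te_t}\big]\le1$. By Markov's inequality,
$$\sum_te_t\le(1+\eta)\sum_tI_t+b/\eta$$
except with probability $\delta'/4$.

The average of the $e_t$ is therefore at most $\big((1+\eta)^2d+4b/\eta^2\big)/n_0$. Choose the least $n_0$ that makes this at most $\alpha/(1+\eta)$. Lemma 4, applied with one player and $\delta'$ in place of $\delta$, now gives the required learner. ∎
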